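# Flat Frontiers in Sparse Feature Learning: Offline Is as Easy as Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Edelman, Goel, Kakade, Malach and Zhang describe sparse parity learning by a Pareto frontier, on which a small dataset must be paid for with width, time or luck. We show that noise-tolerant learners need not pay this price. We construct a data augmentation, running in linear time per example, that stretches $n^\varepsilon$ uniform examples of any Boolean function of $k$ unknown coordinates into any prescribed polynomial number of examples. Tests of any prescribed polynomial size cannot distinguish these from fresh examples with a constant label-noise rate below $1/2$. The only assumption is that the exponent of noisy sparse parity learning is unbounded in the sparsity.

Consequently, every efficient architecture and optimizer does as well on the augmented dataset as on an unlimited noisy stream. The optimal time exponent for noisy juntas is the same at every polynomial sample size. For statistical queries we prove an analogue unconditionally, with $O(\log n)$ examples. Finally, under a low-noise form of the assumption, $m$ clean examples of a parity are worth as much as unlimited examples with noise rate about $1/m$.

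## 1 Introduction

The theory of neural feature learning often gives the optimizer a fresh example at every step, while real datasets are finite. Edelman et al. (2023) studied the difference for the task of finding a $k$-sparse parity among $n$ coordinates. Their statistical query (SQ) bound says that a model with $r$ parameters, trained for $T$ steps at gradient precision $\tau$, succeeds with probability $\delta$ only if
$$\frac{rT}{\tau^2\delta}\gtrsim\binom nk .$$
Reading $1/\tau^2$ as the size of the dataset, they obtain a tradeoff between data, width, time and luck, which they also observe experimentally. Their bound does not cover general algorithms, and it leaves open whether precise gradients require many examples. *When feature learning is computationally hard, does a small dataset make it harder?*

We answer this question for all targets that depend on a constant number of uniform input bits, and for all efficient learners that tolerate label noise. The answer is no, because the hardness of sparse parity can itself be used to manufacture data. We make three contributions.

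**A small dataset simulates an unlimited one.** Our main result (Theorem 1) is an *amplifier*. It multiplies a few training examples coordinate by coordinate and flips some signs at random. It never searches for the relevant coordinates.

> **Informal Theorem.** Suppose that no single polynomial bounds the complexity of noisy $t$-sparse parity for all $t$. For all constants $k,\varepsilon,C$ there are a constant $\rho>0$ and an amplifier with the following property. Given $n^\varepsilon$ examples of a Boolean function $f$ of $k$ unknown coordinates, it produces $n^C$ examples, each in time $O(n)$. No circuit of size $n^C$ distinguishes them from fresh examples of $f$ whose labels are flipped with probability $(1-\rho)/2$, even if it knows $f$ and the original dataset.

An online learner for this noise rate therefore runs offline with the same width, the same number of steps and essentially the same success probability. This applies to any architecture and optimizer, and to algorithms unrelated to gradient descent. In particular, the optimal time exponent does not depend on the sample exponent (Corollary 2). Under the usual $n^{\Omega(k)}$ hardness conjecture, taken for growing sparsity, polylogarithmically many examples suffice.

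**The statistical limit for gradient queries, unconditionally.** A version of the amplifier answers $rT$ adaptive gradient queries at precision $\tau$ from $O(\log(rT/\tau))$ examples (Theorem 3). Once augmentation is allowed, the factor $1/\tau^2$ above is a cost in computation and no longer a cost in data.

**Scarce data is equivalent to label noise.** For noiseless parities, Gaussian elimination does turn data into speed. Theorem 4 identifies this remaining tradeoff under a low-noise hardness assumption. Learning from $n^\mu$ clean examples is equivalent to learning from unlimited examples at noise rate $n^{-\mu}$, up to an arbitrarily small change in $\mu$.

### 1.1 Related work

**Neural networks and sparse targets.** Barak et al. (2022) and Abbe et al. (2023) analyze online training. Edelman et al. (2023) trade width for data using sparse initialization. Singh et al. (2026) study trades between width, precision and time, and Liu et al. (2026) study speedups from repeating small datasets. Our reduction treats the learner as a black box.

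**Data versus computation.** Blum et al. (1995) asked when efficient learning can be made attribute-efficient. For some classes, more data saves time under complexity assumptions (Servedio, 2000; Daniely et al., 2013). Particular algorithms for noisy sparse parity already use few examples (Karppa et al., 2018). We show that every noise-tolerant algorithm can be made to do so. Buhrman et al. (2010) trade examples for time on clean parities, and Chen et al. (2025) trade noise for time. Bhattacharyya et al. (2018) derive noisy learners from sample-efficient clean ones, which is the easy direction of Theorem 4.

**Sample amplification.** Axelrod et al. (2020) introduced a general, statistical notion of amplification. The closest results to ours concern dense noisy parities. Lyubashevsky (2005) generates new examples from $n^{1+\varepsilon}$ given ones, with a signal that vanishes rapidly in $n$. Döttling (2015) gives computational amplification from linearly many low-noise examples. Both need more examples than dimensions, and both need a linear target. We need neither.

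**Borrowed techniques.** Hiding a low-rank matrix under noise is a cryptographic technique (Goldwasser et al., 2010). Applying a polynomial to correlations by mixing products of different lengths appears in Kar and Karnick (2012) and Valiant (2015). Feldman et al. (2009) transform example oracles to reduce juntas to noisy parities. We also use pairwise independent subset sums, as in the usual proof of the Goldreich–Levin theorem, and randomized rounding of query answers (Impagliazzo et al., 2022). The main additions here are a polynomial that cancels the dataset's sampling error, and a conditioning argument that makes the hiding work for nonlinear targets.

## 2 Background

### 2.1 Juntas, learners and tests

For $f:\{\pm1\}^n\to[-1,1]$, let $\mathcal D_f$ be the law of $(x,y)$ with $x$ uniform, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=f(x)$. Thus $\mathcal D_{\rho f}$ is obtained by flipping each label with probability $(1-\rho)/2$, and $\mathcal D_0$ is uniform. Write $\chi_A(x)=\prod_{i\in A}x_i$ and $\hat f(A)=\mathbb E[f\chi_A]$. A *$k$-junta* depends only on a set $S$ of $k$ coordinates.

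Fix $k\ge1$ and a finite set $Z\subset[-1,1]$ with $0\in Z$ and $|Z|\ge2$. Let $\mathcal F_n$ be the set of $[-1,1]$-valued $k$-juntas whose Fourier coefficients all lie in $Z$. The choice $Z=(1-2\eta)(2^{-k}\mathbb Z\cap[-1,1])$ covers every Boolean $k$-junta observed at a known noise rate $\eta\in[0,1/2)$.

Algorithms are randomized RAM programs, and they pay time $n$ for each example they read. A *test* is a randomized Boolean circuit with one output, which may depend on $f$. Circuit size includes the inputs. Programs and circuits may toss coins of any prescribed bias at unit cost.

### 2.2 The computational-statistical gap

Let $H(d,t,\theta)$ be the least size of a randomized circuit that, for every $t$-subset $R\subseteq[d]$, recovers $R$ from examples of $\mathcal D_{\theta\chi_R}$ with probability at least $2/3$.

**Assumption 1 (a gap exists).** For every $c$ there are $t$ and $\theta\in(0,1)$ such that $H(d,t,\theta)\ge d^c$ for all large $d$.

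Two refinements use stronger forms.

**Assumption 2 (linear exponent).** There are $c,\theta\in(0,1)$ such that $H(d,t,\theta)\ge d^{ct}$ for all large $d$ and all $1\le t\le d^c$.

**Assumption 3 (a gap at low noise).** For every $c$ and every $\lambda\in(0,1)$ there is $t$ such that $H(d,t,1-2d^{-\lambda})\ge d^c$ for all large $d$.

Assumption 2 is a circuit version, for growing sparsity, of the conjecture that motivates Edelman et al. Known algorithms take time $d^{\Omega(t)}$ in all three regimes (Valiant, 2015; Chen et al., 2025).

## 3 Theory

We first describe the amplifier and then state its guarantees. Complete proofs are in Appendix A.

### 3.1 The amplifier: products of examples

Consider first $m$ clean examples of a parity $\chi_S$. The coordinatewise products of their $2^m-1$ nonempty subsets are correctly labeled and pairwise independent. By Chebyshev's inequality, they estimate $r$ fixed gradient coordinates to precision $\tau$ once $2^m\gg r/\tau^2$.

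This observation falls short of our goal in three ways:

1. The products lie in a subspace of dimension $m$, which Gaussian elimination detects.
2. For a general junta, multiplying examples changes the target.
3. The dataset has sampling error of order $m^{-1/2}$, which a large synthetic sample reveals.

We address the first problem with input noise, and the other two with a signed mixture of product lengths.

An amplifier is specified by a nonzero polynomial $p(z)=\sum_{t=J}^D a_tz^t$ with $J\ge 1$, finitely many levels $\theta_j\in[0,1]$, and real weights $b_j$, not all zero. Put $\rho=1/(\|a\|_1\|b\|_1)$. Given a dataset $\mathcal S=((x^i,y^i))_{i\le m}$, it generates each example independently as follows.

1. Draw $t$ with probability $|a_t|/\|a\|_1$, and independently draw $j$ with probability $|b_j|/\|b\|_1$.
2. Draw $i_1,\dots,i_t$ uniformly from $[m]$, with replacement. Draw $e\in\{\pm1\}^n$ with independent entries of mean $\theta_j$.
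3. Output $\tilde x=e\odot x^{i_1}\odot\cdots\odot x^{i_t}$ and $\tilde y=\operatorname{sgn}(a_tb_j)\,y^{i_1}\cdots y^{i_t}$.

This takes time $O(Dn)$. Let $u_A=\frac1m\sum_i y^i\chi_A(x^i)$ be the empirical Fourier coefficient. Independence of the draws gives
$$\mathbb E[\tilde y\chi_A(\tilde x)\mid\mathcal S]=\rho\,p(u_A)\sum_j b_j\theta_j^{|A|},\tag{1}$$
with the convention $0^0=1$. The amplifier thus applies $p$ to every empirical coefficient without computing any of them.

### 3.2 All efficient learners: the frontier is flat

**Theorem 1.** Fix $k$, $Z$ and $C\ge1$. Consider either of the following settings.

- **(a)** Assumption 1 holds, and $m=\lceil n^\varepsilon\rceil$ for a fixed $\varepsilon\in(0,1)$.
- **(b)** Assumption 2 holds with constant $c$, and $m=\lceil(\log n)^{3/c}\rceil$.

Then there is an amplifier such that, for all large $n$, every $f\in\mathcal F_n$, every $N\le n^C$ and every test $B$ of size at most $n^C$,
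$$\Big|\Pr[B(\mathcal S,\tilde z_1,\dots,\tilde z_N)=1]-\Pr[B(\mathcal S,z_1,\dots,z_N)=1]\Big|\le n^{-C}.\tag{2}$$
Here $\mathcal S\sim\mathcal D_f^m$, the $\tilde z_i$ are the amplifier's outputs on $\mathcal S$, and the $z_i$ are fresh independent draws from $\mathcal D_{\rho f}$. In (a), $D$ and $\rho>0$ are constants. In (b), $D=O(\log n)$ and $\rho\ge n^{-O(1/\log\log n)}$.

*Proof sketch.* We choose the $b_j$ so that the sum in (1) equals $1$ whenever $|A|\le k$. We choose $p$ to fix every point of $Z$ and to be flat there to order $J$. Then $p$ rounds $u_A$ to $\hat f(A)$ with error $m^{-\Omega(J)}$, so the label and the relevant coordinates have almost exactly the right law.

For the other coordinates, transpose the dataset. Each irrelevant column is a uniform vector in $\{\pm1\}^m$. The corresponding coordinate of $\tilde x$ is a noisy sparse parity of that vector, and the hidden set is *the set of examples that were multiplied*. The label and the relevant coordinates leak information about this set. However, they cannot distinguish examples with the same value of $(x_S,y)$. Inside one such group the hidden set remains uniform, and the hardness assumption applies.

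To state the consequence for learning, fix a class of Boolean $k$-juntas. Let $\alpha(\mu)$ be the infimum of the numbers $a\ge1$ with the following property. For every fixed noise rate $\eta<1/2$, some algorithm identifies each target with probability $2/3$, in time $O(n^a)$, from $O(n^\mu)$ examples. Define $\alpha(\infty)$ in the same way with unlimited examples.

**Corollary 2 (offline equals online).**

1. In the setting of Theorem 1, suppose that a training procedure, together with a check of its success, has circuit size at most $n^C/3$. Let $\delta$ be its success probability on fresh examples from $\mathcal D_{\rho f}$. Let $\delta(\mathcal S)$ be its success probability on examples amplified from $\mathcal S$. Then $\mathbb E_{\mathcal S}(\delta(\mathcal S)-\delta)^2\le3n^{-C}$.
2. Under Assumption 1, $\alpha(\mu)=\alpha(\infty)$ for every $\mu>0$.
3. Under Assumption 2, suppose that an online algorithm identifies $f\in\mathcal F_n$ from $\mathcal D_{\rho f}$ in time $n^a\operatorname{poly}(1/\rho)$, where $a\ge1$. Then $f$ can be identified from $\operatorname{polylog}n$ examples of $\mathcal D_f$ in time $n^{a+o(1)}$.

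Part 1 says that almost every small dataset gives the learner the same luck as fresh data. The network and its hyperparameters are unchanged.

### 3.3 Gradient queries: logarithmic data without assumptions

A statistical query is a function $\phi(x,y)\in[-1,1]$. A model with $r$ parameters and bounded gradients makes $q=rT$ such queries in $T$ steps. Every query can be written as $\phi_0(x)+y\phi_1(x)$, and we evaluate it on a synthetic example as
$$\phi_0(\tilde x)+\frac{\tilde y}{\rho}\,\phi_1(\tilde x).\tag{3}$$
For the square loss, this is the ordinary gradient with label $\tilde y/\rho$.

**Theorem 3.** There is a constant $C_2=C_2(k,Z)$ with the following property. Let $q\ge1$, $\tau,\beta\in(0,1)$, $M=2q/(\tau\beta)$ and $m\ge C_2\log M$. There is an amplifier with $D=O(\log M)$ for which the following holds for every $f\in\mathcal F_n$.

Draw $\mathcal S\sim\mathcal D_f^m$ and one batch of $\lceil C_2M^4\rceil$ synthetic examples. Answer each query by the batch average of (3), rounded down to an independently and uniformly shifted grid of spacing $\tau$. For any learner that sees only these answers and makes $q$ adaptive queries, with probability at least $1-\beta$ every answer is within $\tau$ of $\mathbb E_{\mathcal D_f}\phi$.

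The learner may be computationally unbounded, and the answers refer to $\mathcal D_f$ itself, with no added label noise. So every gradient method that tolerates errors of size $\tau$, with $rT/\tau=\operatorname{poly}(n)$, can run on $O(\log n)$ examples with the same $r$ and $T$. Identifying a parity requires $\Omega(k\log n)$ examples, so this order in $n$ is optimal.

### 3.4 Noiseless parities: data trades against noise

**Theorem 4.** Fix $k$ and $0<\mu<\mu'<1$. Let $n$ be large and let $\eta=n^{-\mu}$.

- **(a)** Suppose an algorithm identifies a $k$-sparse parity with probability $\delta$ from at most $n^\mu$ clean examples. Then it succeeds with probability at least $\delta/4$ at noise rate $\eta$.
- **(b)** Suppose Assumption 3 holds, and an algorithm identifies a $k$-sparse parity with probability $\delta$, in time $W=\operatorname{poly}(n)$, from unlimited examples at noise rate $\eta$. Then another algorithm does so from $\lceil n^{\mu'}\rceil$ clean examples, in time $O(W+n^{1+\mu'})$, with probability at least $\delta-1/n$.

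Part (b) transfers lower bounds without losing anything in the exponent. For example, suppose that $k\ge 4$ and that the meet-in-the-middle exponent $k/2$ cannot be beaten with $n^{\mu'}$ clean examples. Under Assumption 3, it then cannot be beaten with unlimited examples at any constant positive noise rate.

**Some added noise is necessary.** Suppose Theorem 1(a) held with $\rho=1$ for every $k$. Amplification followed by Gaussian elimination would learn parities from $\lceil n^\varepsilon\rceil$ clean examples in a fixed polynomial time. Theorem 4(a), with repetition and validation, would then contradict Assumption 3.

### 3.5 Real-valued features

The method extends to independent numerical features with known continuous marginals, which we may take to be uniform. Define $\mathcal D_f$ on $[0,1]^n$ as before. Tests read finitely many binary digits of each input.

**Theorem 5.** Suppose Assumption 1 holds. Fix $k,L,C\ge1$ and $\varepsilon,\Delta\in(0,1)$. There are a constant $\rho>0$ and a generator, using $\lceil n^\varepsilon\rceil$ examples and time $O(n)$ per output, with the following property for large $n$. Let $f:[0,1]^n\to[-1,1]$ depend on $k$ coordinates and be $L$-Lipschitz in $\ell_\infty$. Then (2) holds with the $z_i$ drawn independently from $\mathcal D_{\rho g}$ given $\mathcal S$. Here $g=g_{\mathcal S}$ depends on the same $k$ coordinates and satisfies $\|g-f\|_\infty\le\Delta$.

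## 4 Conclusion

If noisy sparse parity has unbounded exponent, then a polynomially small dataset of any Boolean junta simulates an unlimited noisy stream. For noise-tolerant learning of these targets, the optimal frontier has no data axis. The tradeoffs found by Edelman et al. describe training on the unaugmented examples. Their inequality remains valid, but the precision $\tau$ can be bought with computation.

**Limitations.** Theorems 1, 4(b) and 5 are conditional, while Theorem 3 is not. The constant $\rho$ deteriorates very quickly with $k$, so the results are asymptotic, and we report no experiments. We do not improve the best known time exponent for noisy parity. The proofs need independent features and labels that depend only on the relevant coordinates. Correlated features remain open, as does reaching $O(\log n)$ examples for all efficient learners.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT.
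- B. Axelrod, S. Garg, V. Sharan, G. Valiant (2020). Sample amplification: increasing dataset size even when learning is impossible. ICML.
- B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang (2022). Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS.
- A. Bhattacharyya, A. Gadekar, N. Rajgopal (2018). Improved learning of $k$-parities. COCOON.
- A. Blum, L. Hellerstein, N. Littlestone (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. JCSS.
- H. Buhrman, D. García-Soriano, A. Matsliah (2010). Learning parities in the mistake-bound model. IPL.
- X. Chen, W. Shu, Z. Zhou (2025). Algorithms for sparse LPN and LSPN against low-noise. COLT.
- A. Daniely, N. Linial, S. Shalev-Shwartz (2013). More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS.
- N. Döttling (2015). Low noise LPN: KDM secure public key encryption and sample amplification. PKC.
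- B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang (2023). Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800.
- V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami (2009). On agnostic learning of parities, monomials, and halfspaces. SICOMP.
- O. Goldreich, L. Levin (1989). A hard-core predicate for all one-way functions. STOC.
- S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan (2010). Robustness of the learning with errors assumption. ICS.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell (2022). Reproducibility in learning. STOC.
- P. Kar, H. Karnick (2012). Random feature maps for dot product kernels. AISTATS.
- M. Karppa, P. Kaski, J. Kohonen (2018). A faster subquadratic algorithm for finding outlier correlations. ACM TALG.
- J. Liu, E. Edelman, S. Goel, B. Liu (2026). Less data, faster training: repeating smaller datasets speeds up learning via sampling biases. arXiv:2605.20314.
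- V. Lyubashevsky (2005). The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. RANDOM.
- R. Singh, M. De Llanza, C. Buckley (2026). Representation complexity along learning trajectories: trading width for precision and time. arXiv:2610.39027.
- R. Servedio (2000). Computational sample complexity and attribute-efficient learning. JCSS.
- G. Valiant (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM.

## Appendix A: Proofs

Throughout, $f$ is a $k$-junta on $S$ and $\mathcal S\sim\mathcal D_f^m$. The *type* of example $i$ is $(x^i_S,y^i)$, and $\omega$ is the list of all $m$ types. Let $X\in\{\pm1\}^{m\times(n-k)}$ hold the remaining coordinates. The matrix $X$ is uniform and independent of $\omega$.

### A.1 The label and the relevant coordinates

Let $v_A=\frac1m\sum_i\chi_A(x^i)$. Let $\mathcal E$ be the event that $|u_A-\hat f(A)|\le m^{-1/4}$ for all $A\subseteq S$, and that $|v_A|\le m^{-1/4}$ for all nonempty $A\subseteq S$. This event depends only on $\omega$. Hoeffding's inequality gives
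$$\Pr[\mathcal E^c]\le2^{k+2}e^{-\sqrt m/2}.\tag{4}$$

**Lemma 6.** The law of $(\tilde x_S,\tilde y)$ given $\mathcal S$ depends only on $\omega$. Let $g$ be any $[-1,1]$-valued function of $x_S$. On $\mathcal E$, the total variation distance between this law and the law of $(x_S,y)$ under $\mathcal D_g$ is at most
$$2^k\max\Big\{m^{-J/4},\ \max_{A\subseteq S}\big|\mathbb E[\tilde y\chi_A(\tilde x)\mid\mathcal S]-\hat g(A)\big|\Big\}.$$

*Proof.* The first claim is immediate from the definition of the amplifier. On $\mathcal E$, for nonempty $A\subseteq S$,
$$\big|\mathbb E[\chi_A(\tilde x)\mid\mathcal S]\big|=\big|\mathbb E_{t,j}[v_A^t\theta_j^{|A|}]\big|\le m^{-J/4}.$$
The same expectation under $\mathcal D_g$ is zero, and the expectation of $y\chi_A(x)$ under $\mathcal D_g$ is $\hat g(A)$. Expand both densities on $\{\pm1\}^{k+1}$ in characters. Their total variation distance is at most half the sum of the $2^{k+1}$ absolute differences of coefficients. ∎

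**Lemma 7 (rounding polynomial).** There is $K=K(Z)\ge2$ such that, for every $J\ge1$, some polynomial $p(z)=\sum_{t=J}^{D}a_tz^t$ has $D\le KJ$, $1\le\|a\|_1\le K^J$, and
$$|p(u)-z|\le(K|u-z|)^J\qquad\text{for all }z\in Z,\ u\in[-1,1].$$

*Proof.* Let $\kappa=|Z|$, and let $(\ell_z)_{z\in Z}$ be the Lagrange basis on $Z$. Then $\sum_z\ell_z=1$. Let $\Lambda\ge1$ bound the coefficient $\ell_1$ norms of every $\ell_z$ and of its derivative. On $[-1,1]$ we have $|\ell_w(u)|\le\Lambda$. For $z\in Z\setminus\{w\}$ we also have $|\ell_w(u)|\le\Lambda|u-z|$.

Expand $1=(\sum_w\ell_w)^{\kappa J}$ into $\kappa^{\kappa J}$ products. In each product, some factor $\ell_w$ occurs at least $J$ times. Assign the product to one such $w$, and let $P_w$ be the sum of the products assigned to $w$. Define $p=\sum_w wP_w$.

The degree of $p$ is at most $\kappa^2J$, and its coefficient norm is at most $(\kappa\Lambda)^{\kappa J}$. Since $\sum_wP_w=1$,
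$$|p(u)-z|=\Big|\sum_{w\ne z}(w-z)P_w(u)\Big|\le2(\kappa\Lambda)^{\kappa J}|u-z|^J.$$
Take $K=\max\{\kappa^2,2(\kappa\Lambda)^\kappa\}$. The case $z=0$ shows that $p$ has no terms of degree below $J$. For a nonzero $z\in Z$ we have $|z|=|p(z)|\le\|a\|_1|z|$, so $\|a\|_1\ge1$. ∎

### A.2 The irrelevant coordinates

We begin with a standard search-to-decision reduction.

**Lemma 8.** Suppose a test of size $s$ distinguishes examples of $\mathcal D_{\theta\chi_R}$ from examples of $\mathcal D_0$ with advantage at least $\gamma$, where $R$ is a uniform $t$-subset of $[d]$. Then $H(d,t,\theta)\le\operatorname{poly}(s,d,1/\gamma)$. The polynomial does not depend on $t$ or $\theta$.

*Proof.* Apply one uniformly random permutation to the coordinates of all the examples before running the test. The acceptance probability is then the same number $q_1$ for every $R$. It differs by at least $\gamma$ from the acceptance probability $q_0$ under $\mathcal D_0$.

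To decide whether $i\in R$, replace coordinate $i$ of every example by a fresh uniform sign. If $i\notin R$, the law is unchanged. If $i\in R$, it becomes $\mathcal D_0$. Run the permuted test on $O(\gamma^{-2}\log 2d)$ independent batches, and compare the acceptance frequency with the hardwired threshold $(q_0+q_1)/2$. By Hoeffding's inequality, all $d$ decisions are correct with probability at least $2/3$. ∎

An *ideal* example is an output of the amplifier whose coordinates outside $S$ have been replaced by fresh uniform signs.

**Lemma 9 (hiding).** There is an absolute constant $C_0\ge1$ with the following property. Let $t_*,d_0$ be positive integers with
$$J\ge2^{k+2}t_*,\qquad D\le d_0,\qquad 2^{k+7}d_0\le m.$$
Put $\xi=(2^{k+7}d_0/m)^{J/4}$. Fix any $\omega$, and let $X$ be uniform. Suppose that a test of size $s$, given $\mathcal S$, distinguishes $N$ amplifier outputs from $N$ ideal examples with advantage at least $N(\xi+\gamma)$, where $\gamma>0$. Then there is an integer $d\in[d_0,m]$ such that
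$$H(d,t_*,\theta)\le(sNnm/\gamma)^{C_0}$$
for every $\theta\in(0,1]$ with $\theta\ge\max_j\theta_j$.

*Proof.* **Step 1: isolate one example.** Replace the outputs by ideal examples one at a time. For some position $l$, the two neighboring hybrids are distinguished with advantage at least $\xi+\gamma$. Let $R\subseteq[m]$ be the set of indices drawn an odd number of times for output $l$. The product in that output is the product over $R$.

**Step 2: find many factors of one type.** Partition $[m]$ into at most $2^{k+1}$ classes according to type. Call a class *large* if it has at least $2d_0$ members. Call a draw *bad* if it repeats an earlier draw or lies outside the large classes. Given the earlier draws, a draw is bad with probability at most
$$\frac{D+2^{k+2}d_0}{m}\le\pi:=\frac{2^{k+3}d_0}{m}.$$
A union bound over sets of positions shows that at least $t/4$ of the $t$ draws are bad with probability at most $2^t\pi^{t/4}=(16\pi)^{t/4}$. This is at most $\xi$, because $16\pi\le1$ and $t\ge J$.

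Otherwise, the good draws give at least $3t/4$ distinct indices in large classes. Each bad draw repeats at most one of them, so at least $t/2$ of them belong to $R$. Since $t/2\ge2^{k+1}t_*$, some large class contains at least $t_*$ members of $R$. Let $G$ be the event that such a class exists. Then $G$ depends only on $R$, and $\Pr[G^c]\le\xi$.

**Step 3: condition so that a uniform secret remains.** On $G$, let $I_0$ be the first such class in a fixed order. Choose a uniform $t_*$-subset $R'$ of $R\cap I_0$. Put $R''=R\setminus R'$ and $I=I_0\setminus R''$. The size $d=|I|$ satisfies $d_0\le2d_0-D\le d\le m$.

The joint law of $(t,j,I_0,R',R'')$ is invariant under every permutation of $[m]$ that preserves the classes. Hence, given $(t,j,I_0,R'')$, the set $R'$ is a uniform $t_*$-subset of $I$. All members of $I$ have the same type. So once $e_S$ is also fixed, the pair $(\tilde x_S,\tilde y)$ of output $l$ does not depend on $R'$.

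Condition on $(t,j,I_0,R'',e_S)$ and on all random choices made for the other $N-1$ examples. These are independent of $X$. The event $G^c$ contributes at most $\xi$ to the advantage. So some conditioning within $G$ leaves advantage at least $\gamma$, and we hardwire it.

**Step 4: embed a parity instance.** We are given $n-k$ examples $(w^c,\ell^c)$ with $w^c\in\{\pm1\}^I$, one for each coordinate $c\notin S$. They come either from $\mathcal D_{\theta\chi_{R'}}$ or from $\mathcal D_0$.

Use $w^c$ as column $c$ of $X$ on the rows $I$, and draw the other rows uniformly. This determines $\mathcal S$ and all examples other than number $l$. For example $l$, use the fixed pair $(\tilde x_S,\tilde y)$ and set
$$\tilde x_c=e'_c\,\ell^c\prod_{i\in R''}X_{ic}\qquad(c\notin S),$$
where the $e'_c$ are independent signs of mean $\theta_j/\theta$.

Under $\mathcal D_{\theta\chi_{R'}}$, each $\tilde x_c$ equals $\prod_{i\in R}X_{ic}$ times an independent sign of mean $\theta_j$. This is the hybrid in which example $l$ is an amplifier output. Under $\mathcal D_0$, the $\tilde x_c$ are uniform and independent of everything else. This is the other hybrid.

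We have built a test of size $s+O(Nnm)$ with advantage at least $\gamma$. Lemma 8 finishes the proof. ∎

### A.3 End-to-end result

**Lemma 10.** Fix $k$ and $C\ge1$, and put $C_1=7CC_0$. Let $g$ be a $[-1,1]$-valued function of $x_S$, which may depend on $\omega$. Suppose that $(\log n)^3\le m\le n$, $D\le d_0$ and $J\ge2^{k+2}t_*$, and that the following conditions hold.

- **(H1)** For each integer $d\in[d_0,m]$, some $\theta\in(0,1]$ with $\theta\ge\max_j\theta_j$ satisfies $H(d,t_*,\theta)>n^{C_1}$.
- **(H2)** $(2^{k+7}d_0/m)^{J/4}\le n^{-3C}$.
- **(H3)** On $\mathcal E$, $|\mathbb E[\tilde y\chi_A(\tilde x)\mid\mathcal S]-\hat g(A)|\le n^{-3C}$ for all $A\subseteq S$.

Then, for $n\ge n_0(k,C)$, inequality (2) holds with the $z_i$ drawn independently from $\mathcal D_g$ given $\mathcal S$.

*Proof.* Condition (H2) implies $2^{k+7}d_0\le m$ and $m^{-J/4}\le n^{-3C}$. Fix $\omega$ and apply Lemma 9 with $\gamma=n^{-3C}$. Since $(sNnm/\gamma)^{C_0}\le n^{C_1}$, condition (H1) shows that passing to ideal examples changes the acceptance probability by at most $2Nn^{-3C}$.

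Given $\omega$, the ideal examples are independent of one another and of $X$. On $\mathcal E$, Lemma 6 puts each of them within total variation distance $2^kn^{-3C}$ of $\mathcal D_g$. Averaging over $\omega$ and using (4), the total advantage is at most
$$(2+2^k)n^{-2C}+2^{k+2}e^{-\sqrt m/2}\le n^{-C}.\qquad∎$$

**Proof of Theorem 1.** Let $\theta$ be the constant supplied by the hardness assumption, as specified in each case below. Put $\theta_j=j\theta/(2k)$ for $0\le j\le k$. These levels are distinct, so the Vandermonde system
$$\sum_{j=0}^k b_j\theta_j^{\,h}=1\qquad(0\le h\le k)\tag{5}$$
has a solution. The equation for $h=1$ gives $\|b\|_1\ge2$.

Take $p$ from Lemma 7, so that $K^{-J}/\|b\|_1\le\rho\le1/2$. We apply Lemma 10 with $g=\rho f$ and $d_0=\lceil\sqrt m\rceil$. On $\mathcal E$, equations (1) and (5) bound the discrepancy in (H3) by $(Km^{-1/4})^J$. For large $m$, both this quantity and the left side of (H2) are at most $m^{-J/16}$. It therefore suffices to arrange (H1) together with
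$$J\ge2^{k+2}t_*,\qquad KJ\le\sqrt m,\qquad m^{-J/16}\le n^{-3C}.\tag{6}$$

*(a)* Apply Assumption 1 with $c>2C_1/\varepsilon$ to obtain $t_*$ and $\theta$. For large $n$ and $d\ge\sqrt m$, we have $H(d,t_*,\theta)\ge n^{c\varepsilon/2}>n^{C_1}$. Any constant integer $J\ge\max\{2^{k+2}t_*,48C/\varepsilon\}$ satisfies (6) for large $n$. Thus $D$ and $\rho$ are constants.

*(b)* Take $\theta$ from Assumption 2. Put $t_*=\lceil C_1\log n/\log\log n\rceil$ and $J=2^{k+2}t_*$. For large $n$ and $d\ge\sqrt m$, we have $d^c\ge(\log n)^{3/2}\ge t_*$. Hence
$$H(d,t_*,\theta)\ge(\log n)^{3t_*/2}>n^{C_1}.$$
Also $KJ=o(\log n)$, so $KJ\le\sqrt m$. Since $J\ge8t_*$ and $m\ge(\log n)^3$, we get $m^{-J/16}\le(\log n)^{-3t_*/2}\le n^{-3C}$. This proves (6). Finally, $\rho\ge K^{-J}/\|b\|_1=n^{-O(1/\log\log n)}$. ∎

**Proof of Corollary 2.** For part 1, apply (2) to one run, and then to the conjunction of two runs on disjoint synthetic examples. The two runs are independent given $\mathcal S$. Therefore
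$$|\mathbb E\delta(\mathcal S)-\delta|\le n^{-C},\qquad|\mathbb E\delta(\mathcal S)^2-\delta^2|\le n^{-C}.$$
Expanding the square gives the claim.

For part 2, clearly $\alpha(\infty)\le\alpha(\mu)$. Fix $a>\alpha(\infty)$, a noise rate $\eta$, and $0<\varepsilon<\min\{\mu,a-1,1\}$. Choose $C$ so that any time-$O(n^a)$ program, followed by a comparison of its output with the target, has circuit size at most $n^C$ for large $n$. This choice depends only on $a$.

Apply Theorem 1(a) with the set $Z$ for noise rate $\eta$, and obtain $\rho$. Now choose an online learner with time $O(n^a)$ for the constant noise rate $(1-\rho(1-2\eta))/2$. Raise its success probability to $0.9$ by a plurality vote over constantly many runs. On amplified examples it succeeds with probability at least $0.9-n^{-C}$. It uses $\lceil n^\varepsilon\rceil$ real examples and time $O(n^a+n^{1+\varepsilon})=O(n^a)$. Hence $\alpha(\mu)\le a$.

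Part 3 follows in the same way from Theorem 1(b), with $C$ chosen for time $n^{a+1}$. ∎

### A.4 Unconditional simulation of gradient queries

Use the polynomial of Lemma 7 with the single level $\theta_0=1$ and weight $b_0=1$. Then $1\le1/\rho\le K^J$.

**Lemma 11.** Let $f\in\mathcal F_n$. For a fixed query $\phi$, let $V(\mathcal S)$ be the expectation of (3) given $\mathcal S$. Then
$$\|V-\mathbb E_{\mathcal D_f}\phi\|_2\le2^{k+2}\zeta,\qquad\text{where }\zeta=(4K^2J/m)^{J/2}.$$
The norm is taken over $\mathcal S$.

*Proof.* Let $u$ be an average of $m$ independent signs. Symmetrization and Khintchine's inequality give
$$\mathbb E(u-\mathbb Eu)^{2J}\le(2J-1)!!\,(4/m)^J\le(4J/m)^J.$$
By Lemma 7, $\|p(u_A)-\hat f(A)\|_2\le\zeta$ for every $A\subseteq[n]$. Put $\bar p(z)=\sum_t|a_t|z^t/\|a\|_1$. Then $\bar p(1)=1$ and $|\bar p(z)|\le|z|^J$ on $[-1,1]$. So $\|\bar p(v_A)\|_2\le\zeta$ for $A\ne\emptyset$. Fourier expansion gives
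$$V-\mathbb E_{\mathcal D_f}\phi=\sum_{A\ne\emptyset}\hat\phi_0(A)\bar p(v_A)+\sum_A\hat\phi_1(A)\big(p(u_A)-\hat f(A)\big).\tag{7}$$

We use one observation twice. Suppose the $Y_i$ are pairwise independent and identically distributed, with $\|Y_i\|_2\le\zeta$. If $\sum c_i^2\le1$ and $|\sum c_i|\le2$, then
$$\mathbb E\Big(\sum c_iY_i\Big)^2=\Big(\sum c_i\Big)^2(\mathbb EY_1)^2+\sum c_i^2\operatorname{Var}Y_1\le4\zeta^2.$$

In the first sum of (7), the $v_A$ are pairwise independent and identically distributed. The squared coefficients sum to at most $1$ by Parseval. The coefficients themselves sum to $\phi_0(\mathbf 1)-\mathbb E\phi_0$, which has absolute value at most $2$. So this sum has norm at most $2\zeta$.

In the second sum, the terms with $A\subseteq S$ contribute at most $2^k\zeta$. Write each remaining set as $A_1\cup A_2$, with $A_1\subseteq S$ and $\emptyset\ne A_2\subseteq[n]\setminus S$. Fix $A_1$. Given $\omega$, any two of the variables $u_{A_1\cup A_2}$ are independent averages of $m$ uniform signs, so the same holds unconditionally. Their coefficients sum to
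$$\mathbb E_{x_S}[\chi_{A_1}(x_S)\phi_1(x_S,\mathbf 1)]-\hat\phi_1(A_1),$$
which has absolute value at most $2$. By the observation, each $A_1$ contributes at most $2\zeta$.

The total is at most $(2+3\cdot2^k)\zeta\le2^{k+2}\zeta$. ∎

**Proof of Theorem 3.** Put $J=\lceil\log_KM\rceil$, so that $M\le K^J\le KM$. Choose $C_2\ge K^2$ large enough that $m\ge4^{k+3}K^4J$. The bound of Lemma 11 is then at most $K^{-J}\le1/M$.

Since $|\phi_0|+|\phi_1|\le1$, expression (3) has absolute value at most $1/\rho\le KM$. Given $\mathcal S$, its batch average therefore has standard deviation at most $1/M$. So the expected absolute error of the batch average on a fixed query is at most $2/M$.

Consider a reference run with the same learner randomness and the same grid shifts, in which we round the exact expectations. Its $l$-th query is independent of $\mathcal S$, of the batch and of the $l$-th shift. A uniformly shifted grid separates two numbers $u,v$ with probability at most $|u-v|/\tau$. Hence the rounded batch average for this query differs from the reference answer with probability at most $2/(M\tau)$.

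By a union bound, they agree on all $q$ reference queries except with probability $2q/(M\tau)=\beta$. When they agree, induction shows that the actual run equals the reference run. Every reference answer is within $\tau$ of the truth. ∎

### A.5 Data versus noise

**Proof of Theorem 4.** For (a), all the examples are clean with probability at least $(1-\eta)^{1/\eta}\ge1/4$. This event is independent of the inputs.

For (b), choose $C\ge1$ so that the learner, followed by a comparison of its output with $S$, has circuit size at most $n^C$. Let $m=\lceil n^{\mu'}\rceil$. Use $p(z)=z^J$, with the single level $\theta_0=(1-2\eta)^{1/k}$ and weight $b_0=1$. We apply Lemma 10 with $g=(1-2\eta)\chi_S$.

Choose $\mu''\in(\mu,\mu')$ and $\lambda\in(\mu/\mu'',1)$, and put $d_0=\lceil n^{\mu''}\rceil$. For large $n$ and all $d\ge d_0$,
$$\theta_0\le1-2\eta/k\le1-2d^{-\lambda}.$$
Assumption 3 with $c>C_1/\mu''$ therefore supplies a constant $t_*$ satisfying (H1). Since $d_0/m=n^{-\Omega(1)}$, a large constant $J\ge2^{k+2}t_*$ satisfies (H2).

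The labels are clean, so $u_S=1$. By (1), $\mathbb E[\tilde y\chi_S(\tilde x)\mid\mathcal S]=1-2\eta$. For $A\subsetneq S$, the corresponding expectation has absolute value at most $m^{-J/4}\le n^{-3C}$ on $\mathcal E$. This proves (H3).

The learner thus succeeds on amplified examples with probability at least $\delta-n^{-C}$. Reading the dataset costs $O(n^{1+\mu'})$, and each synthetic example costs $O(n)$. ∎

### A.6 Real-valued features

**Proof of Theorem 5.** Choose an integer $\nu\ge1$ with $L2^{-\nu}\le\Delta/2$. Keep the first $\nu$ binary digits of each feature. The conditional mean $f_\nu$ of the label given these digits is a $\nu k$-junta on $\nu n$ uniform bits, and $\|f_\nu-f\|_\infty\le\Delta/2$. Let $S$ now denote its relevant bits. The generator amplifies the truncated examples and appends fresh uniform lower digits.

With $\nu k$ and $\nu n$ in place of $k$ and $n$, choose $t_*,J,d_0$, the levels and the weights as in Theorem 1(a). Use exponent $\varepsilon/2$ for these choices, since $m\ge(\nu n)^{\varepsilon/2}$ for large $n$. Replace the rounding polynomial by
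$$p(z)=z\big(1-(1-z^2)^h\big)^J.$$
This polynomial is divisible by $z^J$. It has $p(1)=1$, so again $\rho\le1/2$. On $[-1,1]$,
$$|p(z)-z|\le J|z|(1-z^2)^h\le J/\sqrt h.$$
Take a constant $h$ for which this is at most $\Delta/2^{\nu k+2}$.

On $\mathcal E$, define $g=\sum_{A\subseteq S}p(u_A)\chi_A$. Off $\mathcal E$, define $g=f_\nu$. For large $n$,
$$\|g-f_\nu\|_\infty\le\Delta/4+2^{\nu k}m^{-1/4}\le\Delta/2.$$
Thus $\|g-f\|_\infty\le\Delta$ and $|\rho g|\le1$.

By (1) and (5), condition (H3) holds for $\rho g$ with zero error. Conditions (H1) and (H2) hold as before, and $D$ is constant. The discarded digits of $\mathcal S$, jointly with $\omega$, are independent of $X$. In the proof of Lemma 10 we may therefore fix them along with $\omega$ and hardwire those that the test reads. The appended digits can be drawn using the test's own coins. That proof then gives (2). ∎
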